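# CONSTANT-STEP SGD WITH DEPENDENT DATA: THE MIXING RANGE ENTERS THE WORST-CASE LAST-ITERATE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short-range dependence in a data stream is expected to slow stochastic gradient descent (SGD) by a constant factor. We show that it can change the exponent of the last-iterate rate. We study convex, 1-smooth sample losses with a common zero, a constant step size $\eta\le 1/2$, and a stationary stream in which each single observation is independent of everything seen at least $m$ updates earlier. For large $\eta m$, the worst-case expected loss after $T$ updates, taken over all dimensions, is $T^{-\Theta(1/(\eta m))}$, while the averaged iterate keeps the rate $1/T$. The lower bound is a least-squares problem that depends on $T$, and it covers subsampling and mini-batch sampling. Under local gradient domination with exponent $\beta\in(1/2,1)$, the rate exponent becomes $\frac1{2\beta-1}-1+\Theta(\frac1{\eta m})$. Known guarantees for decreasing steps and growing gaps therefore do not extend to constant steps and fixed gaps. If the stream is stationary and its whole future mixes geometrically, the rate is at worst $T^{-1/2}\log^2T$.

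## 1 INTRODUCTION

Let $F(\theta)=\int f(\theta;z)\,\mu(dz)$, where $\mu$ is the marginal law of a stream $\xi_1,\xi_2,\dots$ of dependent observations. Online SGD minimizes $F$ by reading the stream in order. Its dependence is often measured by the coefficient $\phi_\xi(k)$ of Agarwal & Duchi (2013), which compares $\mu$ with the law of one observation given the history up to $k$ steps before it.

Anonymous (2026) proves last-iterate rates in this model under loss-dependent noise and the local condition $\|\nabla F\|^2\ge\alpha F^{2\beta}$; see also An et al. (2026). For $\beta=1/2$, that analysis allows a constant step size and a fixed subsampling gap or batch size. For $\beta>1/2$, it requires square-summable steps and growing gaps or batches, and it bounds the localized expected loss by
$$O\Big(\big(\textstyle\sum_{t<T}\eta_t\big)^{-1/(2\beta-1)}\Big).\tag{1}$$
Square summability forces $\sum_{t<T}\eta_t=O(\sqrt T)$. Extending (1) to constant steps would thus double its exponent.

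We ask whether such an extension is possible in a very favorable case. The sample losses are smooth and convex, they vanish at a common point, and $\phi_\xi$ is exactly zero beyond a finite lag. A positive answer is plausible. With i.i.d. data, the last iterate matches the $1/T$ rate of the average up to logarithms (Schliserman & Koren, 2026), and finite-range dependence costs the average only a constant factor.

The answer is negative. Correlations between nearby observations can rotate the parameter error from one eigendirection of the Hessian to another. When the correlations last $m$ updates, a quarter turn loses only a fraction $O(1/(\eta m))$ of the error. A sequence of $O(\log T)$ turns can carry the error into a direction of curvature about $m/T$, where SGD barely acts on it, and return it at time $T$. We also show that no stream can do worse, up to a universal factor in the exponent.

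### 1.1 Our contributions

All results concern convex, 1-smooth losses with a common zero, a constant step $\eta\le1/2$, and a fixed gap or batch size $r$. Write $\lambda=\eta m$.

1. For $\lambda\ge360$ and each $T\ge5m\lambda$, we construct a least-squares problem and a stationary stream with $\phi_\xi(rm)=0$ whose last-iterate loss is at least of order $T^{-240/\lambda}$ (Theorem 3.1). For $\lambda\ge1$, every stream with $\phi_\xi(rm)=0$ gives $O(T^{-1/(208\lambda)})$ (Theorem 3.2). The worst-case exponent is therefore of order $1/\lambda$.
2. Under local gradient domination with $\beta\in(1/2,1)$, both exponents increase by $\frac1{2\beta-1}-1$ (Theorem 3.4). The examples satisfy the geometry and noise assumptions behind (1) with universal constants. For large $\lambda$, they miss the constant-step version of (1) by almost a full factor of $T$.
3. For stationary streams that are geometrically absolutely regular, we prove the rate $O(T^{-1/2}\log^2T)$, with the mixing time appearing only in the constant (Proposition 3.5). The choice between these two definitions of mixing thus affects the exponent.

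### 1.2 Related work

**Last iterates under interpolation.** For i.i.d. data, Varre et al. (2021) treat least squares, and Attia et al. (2025) and Garrigos et al. (2025) treat smooth convex losses. Dereziński & Dong (2026) obtain $O(1/T)$ for noiseless least squares. Schliserman & Koren (2026) obtain $\widetilde O(1/T)$ for 1-smooth convex losses and every constant $\eta<2$. Theorem 3.1 shows that no fixed positive exponent survives for all finite dependence ranges. Ou et al. (2026) separate last and averaged iterates in almost sure rates. Our separation already holds in expectation and is caused by dependence alone.

**Dependent observations.** Duchi et al. (2012), Agarwal & Duchi (2013), and Ma et al. (2022) analyze averaged iterates under mixing conditions on single observations. The last of these compares the two sampling rules used here. For Markov data, Bresler et al. (2020), Even (2023), and Sarkar et al. (2026) prove lower bounds in which a mixing or hitting time multiplies the complexity. We know of no earlier lower bound in which a finite dependence range divides the exponent of a polynomial rate.

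**Techniques.** Our upper bound uses earlier iterates as comparators, following Shamir & Zhang (2013). We combine this with a Moreau envelope and Hardy's inequality to get the right order in $\lambda$. The rotation in our example is an area effect of the kind studied by Friz et al. (2015). Passing energy across scales through a circuit of gates is an idea we take from Tao (2016). The exponent is analogous to the higher-integrability exponent of Meyers (1963). Proposition 3.5 uses a coupling of nonexpansive random maps; see Hermer et al. (2022) for background.

## 2 PRELIMINARIES

**Notations:** Norms are Euclidean or operator norms. We write $Q(x)$ for the rotation of $\mathbb R^2$ by the angle $x$, and $J=Q(\pi/2)$. The initial point $\theta_0$ is deterministic.

**Assumption 2.1.** *The loss $f$ is measurable. For every $z$, the function $f(\cdot;z):\mathbb R^d\to[0,\infty)$ is convex and has a 1-Lipschitz gradient. There is a point $\theta_*$ with $f(\theta_*;z)=0$ for all $z$.*

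A general smoothness constant $L$ is handled by replacing $(f,\eta)$ with $(f/L,\eta L)$. Let $R=\|\theta_0-\theta_*\|$, let $\mathcal B$ be the closed ball of radius $R$ about $\theta_*$, and let $\mathcal Z=\{F=0\}$.

### 2.1 Dependence and sampling

The observations take values in a standard Borel space and all have law $\mu$. We assume stationarity only where we say so.

**Definition 2.2** (Agarwal & Duchi, 2013)**.** *For $k\ge1$, set*
$$\phi_\xi(k)=\sup\big\{2\,d_{\rm TV}\big(\mathbb P(\xi_{i+k}\in\cdot\mid A),\mu\big):\ i\ge1,\ A\in\sigma(\xi_1,\dots,\xi_i),\ \mathbb P(A)>0\big\}.$$

This coefficient is nonincreasing in $k$. It involves one future observation, whereas the classical coefficients involve the whole future (Bradley, 2005).

Fix an integer $r\ge1$ and a step size $\eta\in(0,1/2]$. For $t\ge0$, the update is
$$\theta_{t+1}=\theta_t-\eta G_t,\qquad G_t=\frac1{|I_t|}\sum_{i\in I_t}\nabla f(\theta_t;\xi_i).\tag{2}$$
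*Subsampling* uses $I_t=\{r(t+1)\}$, and *mini-batch sampling* uses $I_t=\{rt+1,\dots,rt+r\}$. Each update map is nonexpansive and fixes $\theta_*$, so all iterates lie in $\mathcal B$.

**Assumption 2.3.** *The integer $m$ satisfies $\lambda:=\eta m\ge1$ and one of the following:*

- *(i) $\phi_\xi(rm)=0$;*
- *(ii) for some $\sigma$, we have $f(\theta;z)\le\sigma F(\theta)$ for all $\theta\in\mathcal B$ and all $z$, and $\sigma\phi_\xi(rm)\le\lambda^{-2}$.*

Thus $m$ is the dependence range counted in updates. When $f\le\sigma F$, condition (ii) holds for some $m$ as soon as $\phi_\xi(k)=o(k^{-2})$. Our examples satisfy both (i) and (ii).

### 2.2 The loss along the stream

Let $\zeta_t=\xi_i$, where $i$ is drawn uniformly from $I_t$, independently of the stream. Define
$$\ell_t=\mathbb Ef(\theta_t;\zeta_t),\qquad A_s=\eta\sum_{t=s}^{s+2m-1}\ell_t,\qquad D_t=\mathbb E\operatorname{dist}(\theta_t,\mathcal Z)^2.$$
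With dependent data, $\ell_t$ can be much smaller than $\mathbb EF(\theta_t)$. It is better matched by the Moreau envelope
$$f_\lambda(\theta;z)=\min_{\theta'}\Big\{f(\theta';z)+\frac{\|\theta'-\theta\|^2}{2\lambda^2}\Big\}.$$
The following lemma makes both comparisons. It is proved in Appendix A.

**Lemma 2.4.** *Under Assumptions 2.1 and 2.3, for all $s\ge0$ and $t\ge s+m$,*
$$\eta\ell_s\le D_s-D_{s+1},\qquad \mathbb EF(\theta_s)\le12\lambda A_s,\qquad \mathbb Ef_\lambda(\theta_s;\zeta_t)\le\frac{15A_s}{\lambda}.$$

The first two bounds give
$$\sum_{t\ge s}\mathbb EF(\theta_t)\le24m\lambda D_s.\tag{3}$$
By convexity, the average of the first $T$ iterates therefore has expected loss at most $24m\lambda R^2/T$.

## 3 LAST-ITERATE EXPONENTS

We first treat convex losses without further geometry, then add gradient domination, and finally strengthen the mixing condition. Set $p_0=2/5$ for subsampling and $p_0=2/(5r)$ for mini-batch sampling.

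### 3.1 Convex interpolating losses

**Theorem 3.1.** *Let $r,m,T$ be positive integers and $\eta\in(0,1/2]$, with $\lambda=\eta m\ge360$ and $T\ge5m\lambda$. There are a finite-dimensional least-squares loss satisfying Assumption 2.1, an initial point with $R=1$, and a stationary stream with $\phi_\xi(rm)=0$, such that*
$$F(\theta_T)\ \ge\ \frac1{100\lambda}\Big(\frac mT\Big)^{240/\lambda}\tag{4}$$
*with probability at least $p_0$. For all $\theta$ and $z$, the loss satisfies*
$$f(\theta;z)\le2F(\theta),\qquad\|\nabla f(\theta;z)-\nabla F(\theta)\|^2\le F(\theta).\tag{5}$$
*There is also a nonstationary stream with the same marginals, in which $(\xi_j)_{j\le i}$ and $(\xi_j)_{j\ge i+rm}$ are independent for every $i$, such that (4) holds with probability at least $9/10$ under either sampling rule.*

The next theorem shows that the exponent in (4) has the right order.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.3, for either sampling rule and all $T\ge1$,*
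$$\mathbb EF(\theta_T)\le25\lambda\Big(\frac mT\Big)^{1/(208\lambda)}D_{\lceil T/2\rceil}\le25\lambda R^2\Big(\frac mT\Big)^{1/(208\lambda)}.\tag{6}$$

The proofs are in Appendices B and A, respectively. To see the size of the effect, take subsampling, $R=1$, and large $\lambda$. By (4), the worst-case expected loss of the last iterate is at least $1/(500\lambda)$ at every horizon between $5m\lambda$ and $m2^{\lambda/240}$. By (3), the averaged iterate falls below that level after $O(m\lambda^2)$ updates. The dependence range thus has a polynomial cost for the average and an exponential cost for the last iterate.

**Remark 3.3.** In a separable Hilbert space, one problem suffices for infinitely many horizons. Take the orthogonal sum of independent examples for $T_i=2^i\ge5m\lambda$, and scale the $i$-th initial point by $1/i$. The sum is convex and 1-smooth, and its stream is stationary with $\phi_\xi(rm)=0$. The events (4) for the different components are independent. By the second Borel–Cantelli lemma, $\limsup_TT^{\delta}F(\theta_T)=\infty$ almost surely for every $\delta>240/\lambda$.

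### 3.2 Local gradient domination

**Theorem 3.4.** *Let $\beta\in(1/2,1)$ and $\kappa=\frac1{2\beta-1}-1$.*

*(a) Suppose that Assumptions 2.1 and 2.3 hold, and that $\|\nabla F\|^2\ge\alpha F^{2\beta}$ on $\mathcal B$ with $\alpha>0$. There is $C_0=C_0(\alpha,\beta,\eta,m)$ such that, for $T\ge4m$,*
$$\mathbb EF(\theta_T)\le C_0T^{-\kappa-1/(208\lambda)},\qquad\frac1T\sum_{t=\lceil T/2\rceil}^{T}\mathbb EF(\theta_t)\le C_0T^{-\kappa-1}.$$

*(b) Let $r,m,T,\eta$ be as in Theorem 3.1. There are a loss satisfying Assumption 2.1 and (5) with $\theta_*=0$, an initial point with $\|\theta_0\|^2=T^{-\kappa}/16$, and a stationary stream with $\phi_\xi(rm)=0$, with the following properties. On the unit ball, $\|\nabla F\|^2\ge F^{2\beta}/32$. For $\|\theta\|\ge1/2$, $F(\theta)\ge1/128$. With probability at least $p_0$,*
$$F(\theta_T)\ge\frac{1}{1600\lambda}\,T^{-\kappa-240/\lambda}.$$

The proof is in Appendix C. The examples in (b) satisfy Assumptions 2.1 and 2.5 of Anonymous (2026), for every moment order, with universal constants. Their initial loss tends to zero with $T$, and their iterates never leave the local region.

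A constant-step version of (1) would have exponent $\kappa+1$. By (a), this exponent holds on average over the second half of the run. By (b), it fails as a uniform bound on the last iterate.

The theorem also compares the two kinds of schedule, per update, on convex losses. The best exponents in (1) under square summability approach $(\kappa+1)/2$. If $\beta\le3/4$, then $\kappa\ge(\kappa+1)/2$, and constant steps give a larger exponent for every finite $m$. If $\beta>3/4$ and $m$ is large enough, then $\kappa+240/\lambda<(\kappa+1)/2$. In that case the worst-case rate at a given constant step is strictly slower than what (1) guarantees for suitable decreasing steps.

### 3.3 Stationary streams whose whole future mixes

Let $b_\xi(k)$ be the absolute regularity coefficient. It is the supremum over $i$ of the total variation distance between the joint law of $\big((\xi_j)_{j\le i},(\xi_j)_{j\ge i+k}\big)$ and the product of the two marginal laws.

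**Proposition 3.5.** *Suppose that Assumption 2.1 holds and the stream is stationary. For every integer $m$ with $\lambda=\eta m\ge1$ and every $T\ge3m$,*
$$\mathbb EF(\theta_T)\le\lambda R^2\Big(144\sqrt{\lambda m/T}+13\,b_\xi(rm)\Big).$$

The proof is in Appendix D. If $b_\xi$ decays geometrically, then $m\asymp\log T$ gives $O(T^{-1/2}\log^2T)$. This covers stationary, irreducible, aperiodic finite Markov chains. The two streams in Theorem 3.1 show that both hypotheses matter: $b_\xi$ cannot be replaced by $\phi_\xi$, and stationarity cannot be weakened to identical marginals.

## 4 A GAUSSIAN STREAM THAT ROTATES THE ERROR

We now describe the example behind Theorem 3.1.

**The loss.** Write $\theta=(u,y)\in\mathbb R^n\times\mathbb R^N$ with $N\ge n$. Let $C$ be an $n\times n$ diagonal matrix with entries $c_a\in(0,\lambda^{-1/2}]$. An observation $z$ is an $N\times n$ matrix of full rank, and $\mu$ is the standard Gaussian law. Set
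$$V(z)=z(z^\top z)^{-1/2},\qquad f(\theta;z)=\tfrac14\|y-V(z)Cu\|^2.$$
Since $V^\top V=I$ and $V$ has mean zero,
$$F(\theta)=\tfrac14\big(\|y\|^2+\|Cu\|^2\big),\qquad \nabla f-\nabla F=-\tfrac12\big(CV^\top y,\ VCu\big).$$
These identities give (5). The smoothness constant of $f$ is at most $(1+\|C\|^2)/2\le3/4$, and $\theta_*=0$.

Put $\gamma=\eta/2$ and $w_k=\gamma(1-\gamma)^{k-1}$. If update $t$ uses the matrix $V_t$, then $y_{t+1}=(1-\gamma)y_t+\gamma V_tCu_t$. Starting from $y_0=0$ and eliminating $y$ gives
$$u_{t+1}=u_t-\gamma C^2u_t+\gamma C\sum_{k=1}^tw_k\,V_t^\top V_{t-k}\,Cu_{t-k}.\tag{7}$$

**The correlations.** Let $h_i=\sqrt{2/(m+1)}\,\sin\frac{\pi i}{m+1}$ for $1\le i\le m$, and $h_i=0$ otherwise. Its autocorrelation $\chi(k)=\sum_ih_ih_{i+k}$ satisfies $\chi(0)=1$, $\chi(1)=\cos\frac\pi{m+1}$, and $\chi(k)=0$ for $|k|\ge m$. Since $2(1-\chi(k))=\|h-h_{\cdot+k}\|^2$, the triangle inequality gives
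$$0\le1-\chi(k)\le\frac{\pi^2k^2}{2m^2}.\tag{8}$$

A *gate* consists of an interval of integer times, an ordered pair $(a,b)$ of coordinates of $u$, and a frequency $\omega$. A *circuit* is a family of gates in which no coordinate belongs to two gates at the same time.

A circuit defines a Gaussian process $(X_t)_{t\in\mathbb Z}$ in $\mathbb R^n$. Each gate receives its own independent copy of $Z_t=\sum_ih_i\varepsilon_{t-i}$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,I_2)$. During that gate, we set $(X_{t,a},X_{t,b})^\top=Q(\omega t)Z_t$. All remaining entries are independent standard normals.

Let $\Xi_t$ be the $N\times n$ matrix process whose rows are independent copies of $X_t^\top$. Each $\Xi_t$ has law $\mu$, and $(\Xi_s)_{s\le t}$ is independent of $(\Xi_s)_{s\ge t+m}$.

**The limiting dynamics.** By the law of large numbers,
$$V(\Xi_t)^\top V(\Xi_s)\to\mathbb E[X_tX_s^\top]\qquad\text{in probability as }N\to\infty.$$
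By (7), $u_T$ is a polynomial in finitely many of these matrices. It therefore converges in probability to the solution of (7) with each $V_t^\top V_{t-k}$ replaced by its limit.

In this limit, a coordinate $a$ that is in no gate is multiplied by $1-\gamma c_a^2$ at each step. During a gate, the pair $v=(u_a,u_b)$ obeys the closed recursion
$$v_{t+1}=v_t-\gamma\Lambda^2v_t+\gamma\Lambda\sum_{k=1}^tw_k\chi(k)Q(\omega k)\Lambda v_{t-k},\qquad\Lambda=\operatorname{diag}(c_a,c_b).\tag{9}$$
Here time is counted from the start of the gate, or from the start of SGD if that is later. No memory passes between gates, because they use independent Gaussians. The next lemma, proved in Appendix B, says that a gate acts almost as a rotation.

**Lemma 4.1.** *Let $\lambda\ge360$, $c_a^2,c_b^2\le1/\lambda$, $c_a/c_b\in[1/2,2]$, and $m\omega\in[1,8]$. Put $\nu=\omega c_ac_b$. For $0\le t\le\pi/(2\nu)$, the solution of (9) satisfies*
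$$\|v_t-Q(\nu t)v_0\|\le\frac{72}\lambda\|v_0\|.$$

To prove Theorem 3.1, we chain quarter turns along coordinates whose scales $c_a$ first halve and then double. We launch such a chain periodically, so that the stream becomes stationary after a random time shift.

## 5 CONCLUSION

For smooth convex interpolating losses and large $\eta m$, the worst-case last-iterate exponent of constant-step SGD has order $1/(\eta m)$. Gradient domination adds a fixed amount to this exponent but does not restore the rate of the averaged iterate. We have not optimized the constants $208$ and $240$, and our lower bound does not cover small $\eta m$. It also remains open whether the exponent $1/2$ is sharp for stationary Markov data.

## REFERENCES

A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587, 2013.

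J. An, X. Liao, and Z. Ma. Last-iterate convergence of non-convex online SGD with dependent data. arXiv:2612.23764, 2026.

Anonymous. Non-convex online SGD with dependent data: Last-iterate convergence and temporal preconditioning. Submission to ICLR 2027, 2026.

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu. Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916, 2020.

M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4):1549–1578, 2012.

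M. Even. Stochastic gradient descent under Markovian sampling schemes. In *ICML*, 2023.

P. Friz, P. Gassiat, and T. Lyons. Physical Brownian motion in a magnetic field as a rough path. *Transactions of the American Mathematical Society*, 367, 2015.

G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv preprint, 2025.

N. Hermer, D. R. Luke, and A. Sturm. Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. arXiv:2205.15897, 2022.

S. Ma, Z. Chen, Y. Zhou, K. Ji, and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. In *UAI*, 2022.

N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17, 1963.

W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

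D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. arXiv:2606.26316, 2026.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 2013.

T. Tao. Finite time blowup for an averaged three-dimensional Navier–Stokes equation. *Journal of the American Mathematical Society*, 29, 2016.

A. Varre, L. Pillaud-Vivien, and N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. In *NeurIPS*, 2021.

## A PROOF OF THE UPPER BOUND

### A.1 Proof of Lemma 2.4

Nonnegativity and smoothness give
$$\|\nabla f(\theta;z)\|^2\le2f(\theta;z),\qquad f(\theta;z)\le2f(\theta';z)+\|\theta-\theta'\|^2.\tag{10}$$
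Since $G_t$ is the conditional mean of $\nabla f(\theta_t;\zeta_t)$ given the stream, $\mathbb E\|G_t\|^2\le2\ell_t$.

Almost surely, each $f(\cdot;\xi_i)$ vanishes on a countable dense subset of $\mathcal Z$, and hence on all of $\mathcal Z$. Let $\bar\theta$ be either $\theta_*$ or the projection of $\theta_t$ onto $\mathcal Z$. By convexity and $\eta\le1/2$,
$$\mathbb E\|\theta_{t+1}-\bar\theta\|^2\le\mathbb E\|\theta_t-\bar\theta\|^2-2\eta\ell_t+2\eta^2\ell_t\le\mathbb E\|\theta_t-\bar\theta\|^2-\eta\ell_t.\tag{11}$$
This proves the first bound.

By Cauchy–Schwarz,
$$\mathbb E\|\theta_{s+k}-\theta_s\|^2\le2k\eta^2\sum_{t=s}^{s+k-1}\ell_t,\tag{12}$$
which is at most $4\lambda A_s$ when $k\le2m$. Apply (10) and the definition of $f_\lambda$, both with $\theta'=\theta_t$. This gives
$$\frac1m\sum_{t=s+m}^{s+2m-1}\mathbb Ef(\theta_s;\zeta_t)\le\frac{2A_s}\lambda+4\lambda A_s\le6\lambda A_s,\qquad\frac1m\sum_{t=s+m}^{s+2m-1}\mathbb Ef_\lambda(\theta_s;\zeta_t)\le\frac{3A_s}\lambda.\tag{13}$$
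So far we have used $\lambda\ge1$ but no mixing.

The iterate $\theta_s$ is a function of $\xi_1,\dots,\xi_{rs}$. For $t\ge s+m$, every index in $I_t$ exceeds $rs+rm$. The conditional law of $\zeta_t$ given $\xi_1,\dots,\xi_{rs}$ is thus almost surely within $\phi_\xi(rm)/2$ of $\mu$ in total variation. For any measurable $\psi$ with $0\le\psi\le f$, Assumption 2.3 then yields
$$\Big|\mathbb E\psi(\theta_s;\zeta_t)-\mathbb E\!\int\psi(\theta_s;z)\,\mu(dz)\Big|\le\frac{\mathbb EF(\theta_s)}{2\lambda^2}.\tag{14}$$
Taking $\psi=f$ and using (13) gives $\mathbb EF(\theta_s)\le12\lambda A_s$. The right side of (14) is therefore at most $6A_s/\lambda$. Taking $\psi=f_\lambda$, we see that any two of the numbers $\mathbb Ef_\lambda(\theta_s;\zeta_t)$ with $t\ge s+m$ differ by at most $12A_s/\lambda$. The second inequality in (13) now gives the third bound. ∎

### A.2 Proof of Theorem 3.2

**Step 1: comparison with an earlier iterate.** Fix $t\ge s+2m$. Let $g=\nabla f(\theta_t;\zeta_t)$, and let $\theta'$ attain the minimum defining $e:=f_\lambda(\theta_s;\zeta_t)$. Then $f(\theta';\zeta_t)\le e$ and $\|\theta'-\theta_s\|^2\le2\lambda^2e$. By convexity and (10),
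$$\langle g,\theta_t-\theta_s\rangle=\langle g,\theta_t-\theta'\rangle+\langle g,\theta'-\theta_s\rangle\ge f(\theta_t;\zeta_t)-e-2\lambda\sqrt{f(\theta_t;\zeta_t)\,e}.$$
Expand $\|\theta_{t+1}-\theta_s\|^2$ and take expectations. Cauchy–Schwarz and Lemma 2.4 give
$$\mathbb E\|\theta_{t+1}-\theta_s\|^2\le\mathbb E\|\theta_t-\theta_s\|^2-\eta\ell_t+\frac{30\eta A_s}\lambda+4\eta\sqrt{15\lambda A_s\ell_t}.\tag{15}$$

**Step 2: blocks.** Let $n=1+\lfloor T/(4m)\rfloor$. For $1\le j\le n$, put $s_j=T-2m(j-1)$ and $a_j=A_{s_j}$. The blocks $[s_j,s_j+2m)$ are disjoint and $s_n\ge\lceil T/2\rceil$. Hence $\sum_ja_j\le D_{\lceil T/2\rceil}$.

Take $s=s_j$ and sum (15) over the blocks $i<j$. On block $i$, Cauchy–Schwarz gives $\eta\sum_t\sqrt{\ell_t}\le\sqrt{2\lambda a_i}$. By (12), the starting value $\mathbb E\|\theta_{s+2m}-\theta_s\|^2$ is at most $4\lambda a_j$. Since $4\sqrt{30}\le22$,
$$0\le4\lambda a_j+\sum_{i<j}\big(-a_i+60a_j+22\lambda\sqrt{a_ia_j}\big).$$
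It follows that
$$\sum_{i\le j}a_i\le60ja_j+22\lambda\sqrt{a_j}\sum_{i\le j}\sqrt{a_i}.\tag{16}$$

**Step 3: summation over scales.** Let $\delta=1/(208\lambda)$, $x_i=i^{-\delta/2}\sqrt{a_i}$, and $W=\sum_{i\le n}x_i^2$. Multiply (16) by $j^{-1-\delta}$ and sum over $j\le n$. Since $\sum_{j=i}^nj^{-1-\delta}\ge(i^{-\delta}-(n+1)^{-\delta})/\delta$, the left side is at least
$$\frac1\delta\Big(W-(n+1)^{-\delta}\sum_ia_i\Big).$$
Hardy's inequality states that $\sum_j\big(\frac1j\sum_{i\le j}x_i\big)^2\le4\sum_jx_j^2$. Together with Cauchy–Schwarz, it bounds the right side by
$$60W+22\lambda\sum_jx_j\,\frac1j\sum_{i\le j}x_i\le60W+44\lambda W\le\frac W{2\delta}.$$
Thus $a_1\le W\le2(n+1)^{-\delta}D_{\lceil T/2\rceil}$. Finally, $\mathbb EF(\theta_T)\le12\lambda a_1$, $n+1\ge T/(4m)$, and $24\cdot4^\delta\le25$. This proves (6). ∎

## B PROOF OF THE LOWER BOUND

### B.1 Proof of Lemma 4.1

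By linearity, assume $\|v_0\|=1$. Put $c=\max(c_a,c_b)$ and $\tilde v_t=Q(\nu t)v_0$. Let $d_t$ be $\tilde v_{t+1}$ minus the right side of (9) evaluated on $\tilde v$.

**Step 1: the residual is small.** The weights satisfy $\sum_kw_k=1$, $\sum_kkw_k=1/\gamma$, and $\sum_kk^2w_k\le2/\gamma^2$. By (8) and $\|Q(x)-I-xJ\|\le x^2/2$,
$$\Gamma:=\sum_{k\ge1}w_k\chi(k)Q(\omega k)=I+\frac\omega\gamma J+E,\qquad\|E\|\le\frac{\pi^2/m^2+\omega^2}{\gamma^2}.$$
Since $\Lambda J\Lambda=c_ac_bJ$,
$$I-\gamma\Lambda^2+\gamma\Lambda\Gamma\Lambda=I+\nu J+\gamma\Lambda E\Lambda.$$
On the right side of (9), replacing each $\tilde v_{t-k}$ by $\tilde v_t$ costs at most $\gamma c^2\sum_kw_k\nu k=c^2\nu$. Extending the sum to all $k\ge1$ then costs at most $\gamma c^2(1-\gamma)^t$. Therefore
$$\|d_t\|\le\frac{\nu^2}2+\frac{c^2}\gamma\Big(\frac{\pi^2}{m^2}+\omega^2\Big)+c^2\nu+\gamma c^2(1-\gamma)^t.$$
We have $c^2\le2c_ac_b$, $\gamma m=\lambda/2$, and $\nu\le c^2\le1/\lambda$. For $t\le\pi/(2\nu)$, it follows that
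$$\sum_{s<t}\|d_s\|\le\frac1\lambda\Big[\frac\pi4+2\pi\Big(\frac{\pi^2}{m\omega}+m\omega\Big)+\frac\pi2+1\Big]\le\frac{72}\lambda.$$
The last step uses $\pi^2/x+x\le\pi^2+1$ on $[1,8]$.

**Step 2: residuals are not amplified.** Define isometries $U_t:\mathbb R^2\to L^2(\mathbb P)$ by $U_tx=\langle x,Q(\omega t)Z_t\rangle$. They satisfy $U_t^*U_s=\chi(t-s)Q(\omega(t-s))$. Set $Y_0=0$ and $Y_{t+1}=(1-\gamma)Y_t+\gamma U_t\Lambda v_t$. With $B_t(v,Y)=Y-U_t\Lambda v$, recursion (9) becomes
$$(v_{t+1},Y_{t+1})=(I-\gamma B_t^*B_t)(v_t,Y_t).$$
This map has norm at most one, because $\gamma\|B_t\|^2\le2\gamma\le1$.

Define $\tilde Y$ from $\tilde v$ in the same way. The pair $(\tilde v,\tilde Y)$ has the same initial value and obeys the same equation with the added term $(d_t,0)$. Hence $\|v_t-\tilde v_t\|\le\sum_{s<t}\|d_s\|$. ∎

### B.2 Proof of Theorem 3.1

**Step 1: lengths and scales.** Let $M=\lceil m\lambda/2\rceil$. Then $m\lambda/2\le M\le3m\lambda/5$ and $T\ge9M$. For $H\ge2$, put
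$$\Sigma_H=2M\sum_{i=2}^H4^{i-1}=\tfrac23M(4^H-4).$$
These numbers satisfy $\Sigma_2=8M$, $\Sigma_{H+1}\le5\Sigma_H$, and $\Sigma_H\ge M4^H/2$. Choose the largest $H$ with $\Sigma_H\le T-M$. Then $T-M\le5\Sigma_H$ and
$$4^H\le\frac{4T}{m\lambda}\le\frac Tm.\tag{17}$$

For $1\le j\le2H$, write $j'=\min(j,2H+1-j)$. Set $L_1=L_{2H}=M$. Since $T-M\in[\Sigma_H,5\Sigma_H]$, we can choose integers $L_j\in[M4^{j'-1},5M4^{j'-1}]$, for $2\le j\le2H-1$, whose sum is $T-M$. Define
$$c_j=\lambda^{-1/2}2^{-\min(j,2H-j)}\quad(0\le j\le2H),\qquad\omega_j=\frac\pi{2L_jc_{j-1}c_j}=\frac{\pi\lambda4^{j'-1}}{L_j}\quad(1\le j\le 2H).$$
Then $m\omega_j\in[\pi/3,2\pi]\subset[1,8]$. Lemma 4.1 therefore applies to a gate with scales $(c_{j-1},c_j)$ and frequency $\omega_j$, and its quarter turn takes exactly $L_j$ steps.

**Step 2: a periodic circuit.** Let $P=\lceil T/M\rceil+1$. The vector $u$ has one shared coordinate of scale $c_0$. It also has a coordinate $(k,j)$ of scale $c_j$ for each $k\in\mathbb Z/P\mathbb Z$ and $1\le j\le2H$. For every $k$, let $(k,0)$ denote the shared coordinate.

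For each $k\in\mathbb Z$, *chain $k$* consists of $2H$ consecutive gates starting at time $kM$. Its $j$-th gate has length $L_j$, frequency $\omega_j$, and coordinates $((k,j-1),(k,j))$, with $k$ read modulo $P$. The chain occupies the interval $[kM,kM+T+M)$.

Chain $k$ uses the shared coordinate only during $[kM,(k+1)M)$, and chains $k$ and $k+P$ do not overlap in time. The chains thus form a circuit. The covariance of the associated process $(\Xi_t)$, and hence its law, is invariant under a time shift by $PM$.

**Step 3: the trajectory.** Let $y_0=0$, and let $u_0$ be the unit vector of the shared coordinate. Suppose that update $t$ uses $\Xi_{t+\tau}$, where $\tau=kM+o$ and $0\le o\le M/2$. All $T$ updates take place during chain $k$, so no other chain touches the coordinates $(k,j)$ with $j\ge1$. We follow the limiting dynamics.

- The first gate runs for $M-o$ steps, which corresponds to an angle in $[\pi/4,\pi/2]$. It leaves coordinate $(k,1)$ at least $1/\sqrt2-72/\lambda\ge1/2$.
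- For $2\le j\le2H-1$, gate $j$ starts from a pair $(x,0)$ with $x>0$, because coordinate $(k,j)$ has been zero until then. It leaves coordinate $(k,j)$ at least $(1-72/\lambda)x$.
- The last gate begins at circuit time $kM+T$, so it runs for $o$ steps. It multiplies the norm of its pair by at least $1-72/\lambda$.

Both coordinates of the last gate have squared scale at least $1/(4\lambda)$. Using $1-x\ge e^{-9x/8}$ on $[0,1/5]$, the bound $324/\ln4<240$, and (17), we obtain
$$\tfrac14\|Cu_T\|^2\ge\frac1{64\lambda}\Big(1-\frac{72}\lambda\Big)^{4H}\ge\frac{e^{-324H/\lambda}}{64\lambda}\ge\frac1{64\lambda}\Big(\frac mT\Big)^{240/\lambda}.$$
There are finitely many values of $\tau$ modulo $PM$, and $F(\theta_T)\ge\|Cu_T\|^2/4$. We can thus fix a finite $N$ such that (4) holds with probability at least $9/10$ for each $\tau$ with $o\le M/2$.

**Step 4: the stream.** Let $S$ be uniform on $\{0,\dots,rPM-1\}$ and independent of $(\Xi_t)$. Define
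$$\xi_i=\Xi_{\lfloor(i-1+S)/r\rfloor}.$$
This is a uniform shift of a process whose law has period $rPM$, so it is stationary. Given $S$, every $\xi_i$ has law $\mu$, and $(\xi_j)_{j\le i}$ is independent of $(\xi_j)_{j\ge i+rm}$. In particular, $\xi_{i+rm}$ is independent of $(S,\xi_1,\dots,\xi_i)$. Hence $\phi_\xi(rm)=0$.

Under subsampling, update $t$ uses $\Xi_{t+\tau}$ with $\tau=\lceil S/r\rceil$, which is uniform modulo $PM$. The event $o\le M/2$ has probability at least $1/2$. So (4) has probability at least $9/20\ge2/5$.

Under mini-batch sampling, condition on the event that $r$ divides $S$, which has probability $1/r$. Batch $t$ then consists of $r$ copies of $\Xi_{t+S/r}$, and the same argument applies.

Fixing $S=0$ gives the nonstationary stream in the last assertion. ∎

## C PROOF OF THEOREM 3.4

Write $q=2\beta-1$, so that $\kappa=(1-q)/q$.

**Part (a).** By convexity, the gradient flow of $F$ started at $\theta\in\mathcal B$ stays in $\mathcal B$. While $F>0$, it satisfies
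$$\frac d{dt}F^{1-\beta}\le-(1-\beta)\sqrt\alpha\,\|\nabla F\|.$$
The flow therefore has finite length and converges to a point of $\mathcal Z$, and
$$\operatorname{dist}(\theta,\mathcal Z)^2\le\frac{F(\theta)^{1-q}}{\alpha(1-\beta)^2}.$$
Jensen's inequality and Lemma 2.4 now give
$$D_s\le\frac{\big(12\lambda(D_s-D_{s+2m})\big)^{1-q}}{\alpha(1-\beta)^2}.$$
Equivalently, $D_{s+2m}\le D_s-cD_s^{1+1/\kappa}$ for some $c=c(\alpha,\beta,\lambda)>0$. As long as $D$ is positive, $D_s^{-1/\kappa}$ thus increases by at least $c/\kappa$ every $2m$ steps. Hence
$$D_s\le\Big(\frac c\kappa\Big\lfloor \frac s{2m}\Big\rfloor\Big)^{-\kappa}\qquad(s\ge2m).$$
Inserting this bound into (6) and (3) proves both claims.

**Part (b).** Take the stationary example $(f,F)$ of Theorem 3.1, and put $\rho=T^{-\kappa/2}/4$. Multiply its initial point by $\rho$, and use the loss
$$\tilde f(\theta;z)=f(\theta;z)+\tfrac18(\|\theta\|-\rho)_+^2,$$
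with mean $\tilde F$. The added term is nonnegative, convex, $\frac14$-smooth, and independent of $z$. Assumption 2.1 and (5) are therefore preserved.

The iterates remain in the ball of radius $\rho$, where the added term and its gradient vanish. They equal $\rho$ times the original iterates. Multiplying (4) by $\rho^2$ gives the claimed lower bound.

It remains to check the geometry. By (17), $\tilde F$ is strongly convex with modulus at least $c_H^2/2\ge m/(8T)\ge1/T$. Strong convexity and convexity give, respectively,
$$\|\nabla\tilde F\|^2\ge\tilde F/T,\qquad\|\theta\|\,\|\nabla\tilde F\|\ge\tilde F.$$
If $\|\theta\|\le2\rho$, then $\|\theta\|^2\le T^{-\kappa}$, and a weighted geometric mean of the two bounds gives
$$\|\nabla\tilde F\|^2\ge(\tilde F/T)^{1-q}\,(\tilde F^2T^\kappa)^q=\tilde F^{2\beta}.$$
If $\|\theta\|\ge2\rho$, then $\tilde F\ge\|\theta\|^2/32$, so $\|\nabla\tilde F\|^2\ge\tilde F/32$. On the unit ball we have $\tilde F\le1/2$, and hence $\tilde F/32\ge\tilde F^{2\beta}/32$. Finally, $2\rho\le1/2$, so $\tilde F\ge1/128$ whenever $\|\theta\|\ge1/2$. ∎

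## D PROOF OF PROPOSITION 3.5

Assume $\theta_*=0$, and put $\Delta_t=\mathbb E\|\theta_t\|^2$. By (11), $\eta\sum_t\ell_t\le R^2$ and $A_T\le\Delta_T-\Delta_{T+2m}$.

The interval $[0,T)$ contains at least $T/(6m)$ disjoint blocks of length $3m$. On one of them, say $[s,s+3m)$, we have $\eta\sum_t\ell_t\le6mR^2/T$. By (12),
$$\mathbb E\|\theta_{s+k}-\theta_s\|^2\le36\lambda mR^2/T\qquad\text{for }k\in\{m,3m\}.$$

For these two values of $k$, let $\Psi_k$ be the composition of the $T-s-m$ update maps starting with update $s+k$. Then $\theta_T=\Psi_m(\theta_{s+m})$ and $\theta_{T+2m}=\Psi_{3m}(\theta_{s+3m})$. Each $\Psi_k$ is nonexpansive and maps $\mathcal B$ into itself, so
$$\Big|\mathbb E\|\Psi_k(\theta_{s+k})\|^2-\mathbb E\|\Psi_k(\theta_s)\|^2\Big|\le12R^2\sqrt{\lambda m/T}.$$

The map $\Psi_k$ uses only observations with index greater than $rs+rm$. Replacing $\theta_s$ by a copy independent of the stream therefore changes $\mathbb E\|\Psi_k(\theta_s)\|^2$ by at most $R^2b_\xi(rm)$. After this replacement, stationarity makes the expectation the same for $k=m$ and $k=3m$. Consequently,
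$$A_T\le24R^2\sqrt{\lambda m/T}+2R^2b_\xi(rm).$$

Since $0\le f\le R^2/2$ on $\mathcal B$, we have $\mathbb EF(\theta_T)\le\mathbb Ef(\theta_T;\zeta_t)+R^2b_\xi(rm)/2$ for all $t\ge T+m$. The first inequality in (13) then gives $\mathbb EF(\theta_T)\le6\lambda A_T+R^2b_\xi(rm)/2$. Substituting the bound on $A_T$ completes the proof. ∎
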